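\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sumS}{\sum_{s\in\mathcal S_t}}
\newcommand{\sumT}{\sum_{s\in\mathcal T_t}}

\title{Square Roots Shorten the Convergence Proof for DAG Networks:\\ A Forward Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network with arbitrary skip connections is described by a directed acyclic graph (DAG). Chen, Huang, Gong, Hanin and Wang showed that gradient descent on a wide network of this kind converges linearly, at a rate set by the least eigenvalue $\lambda$ of its Neural Network Gaussian Process (NNGP) kernel. We give a short, self-contained proof. At initialization we follow the square root of the feature Gram matrix. It is a Lipschitz function of the features, so neither the kernel recursion nor the correlations between branches need to be analyzed. For training, one forward identity shows that the Jacobian is nearly constant. The argument gives the same rate under weaker conditions: with $N$ samples and $H$ nodes, width $m\ge C^H(N/\lambda)^2\log^2m$ and learning rate $\eta\le C^{-H}/N$ are enough.
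\end{abstract}

\section{Introduction}

Networks found by architecture search mix trainable layers and skip connections in irregular patterns. Chen et al.~\cite[Theorem 3.1]{chen} gave one convergence guarantee for all such patterns: at large width, the squared error after $k$ gradient steps is at most $(1-\eta\lambda/2)^k$ times its initial value. This theorem is the basis of their comparison of architectures.

Their proof extends that of Du et al.~\cite{du}. It uses seven lemmas and a concentration theorem, and imports several calculations from~\cite{du}. There are two sources of work. At initialization, the branches entering a node are correlated, so errors in means, covariances and cross terms are propagated together. During training, the weights, the features, the tangent kernel and two remainder terms are each estimated along the trajectory. Later methods (Section~\ref{sec:related}) reorganize these tasks, but bring in Hessian bounds or constants that depend on further eigenvalues. We therefore ask:
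\begin{enumerate}
\item[\textbf{Q1:}] Can the finite network be compared with its NNGP kernel without a perturbation analysis of the kernel recursion?
\item[\textbf{Q2:}] Can a single first-order estimate control the whole of training?
\end{enumerate}
Both answers are yes. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove concentration of the Gram matrix on any DAG from the Lipschitz property of $X\mapsto(X^\top X)^{1/2}$. No cross term is expanded, no Gaussian integral is differentiated, and singular covariances need no separate treatment (Lemma~\ref{lem:gram}).
\item We bound the change of the Jacobian by one forward identity. No Hessian is formed, and backpropagated vectors are needed only at initialization (Lemma~\ref{lem:jac}).
\item With a short descent argument, these two estimates give the theorem of~\cite{chen} (Corollary~\ref{cor:chen}). Up to logarithms, the required width drops from quartic to quadratic in $N/\lambda$.
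\end{itemize}

\section{Related works}\label{sec:related}

\subsection{Convergence of gradient descent at large width}
Following the introduction of the neural tangent kernel~\cite{jacot}, Du et al.~\cite{du} proved linear convergence for deep networks with smooth activations. Zhou et al.~\cite{zhou} and Chen et al.~\cite{chen} treated the cells used in architecture search. We keep their overall plan of a lower bound at initialization followed by stability. Our descent lemma is a version of the potential argument of Oymak and Soltanolkotabi~\cite{oymak}. As in Nguyen's short proof for ReLU networks~\cite{nguyen}, our lower bound comes from the output layer. That proof also needs the output layer to dominate the hidden layers, which fails in the present scaling. Smaller widths are known under other assumptions, for example in~\cite{nguyen}.

\subsection{Near-linearity of wide networks}
Lee et al.~\cite{lee} derived convergence from a local Lipschitz bound on the Jacobian. Liu, Zhu and Belkin~\cite{liu} bounded the Hessian by pairing $\ell^1$-type norms of second-derivative tensors with $\ell^\infty$ norms of backpropagated vectors, both controlled throughout a ball. The $\ell^1$--$\ell^\infty$ pairing in Lemma~\ref{lem:jac} is their idea. We arrange for the $\ell^\infty$ factor to be evaluated at initialization, where it is conditionally Gaussian. For neuron-level DAGs of depth $H$, Zhu, Liu and Belkin~\cite{zhu} used matrix Gaussian series to get a Hessian bound of order $(\log m+R)^{H^2}/\sqrt m$ on a ball of radius $R$. This dependence on $R$ is too large to give the width in~\cite{chen}.

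\subsection{Finite-width approximation of the NNGP}
Basteri and Trevisan~\cite{basteri} coupled a finite network to its Gaussian limit through square roots of covariances. Their constants involve the least nonzero eigenvalues of the limiting covariances; see~\cite{wiederhold} for a discussion. Agazzi, Mosig Garc\'ia and Trevisan~\cite{agazzi} handled general architectures by reducing to nondegenerate ones, with constants that depend on the inputs. Our coupling follows these papers, and the network $Y$ below is the ``infinite-width execution'' of~\cite{agazzi}. Gaussian concentration for Lipschitz functions of a feature matrix is also standard~\cite{louart}. What we add is the use of the Araki--Yamagami inequality~\cite{araki}, both to propagate the error and to bound the sampling error. It removes the reduction and makes the constants uniform in the inputs.

\section{Square roots suffice: convergence analysis on a DAG}

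\subsection{Setup and notations}

The nodes are $0,\dots,H$, with $H\ge1$. Node $t$ receives skip connections from the nodes in $\mathcal S_t$ and trainable edges from those in $\mathcal T_t$, where $\mathcal S_t$ and $\mathcal T_t$ are disjoint subsets of $\{0,\dots,t-1\}$. There are $P_H\ge1$ paths from $0$ to $H$. The columns of $X^{(0)}\in\R^{m\times N}$ are the inputs $x_1,\dots,x_N$. With the normalized activation $\phi=\sqrt{c_\sigma}\,\sigma$ applied entrywise, the network is
\begin{equation}\label{eq:net}
X^{(t)}=\sumS X^{(s)}+\frac1{\sqrt m}\sumT\phi\big(W^{(s,t)}X^{(s)}\big),\qquad u_i=a^\top X^{(H)}_i .
\end{equation}
The vector $\theta$ lists the entries of all $W^{(s,t)}\in\R^{m\times m}$ and of $a\in\R^m$. It starts from a standard Gaussian vector $\theta(0)$ and follows gradient descent with learning rate $\eta>0$ on $\frac12\norm{y-u}^2$.

As in~\cite{du} and~\cite[Appendix E]{chen}, the activation is Lipschitz and smooth, and the data are normalized. Precisely, for some $L\ge1$,
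\[
|\phi(0)|\le L,\qquad \phi\text{ and }\phi'\text{ are $L$-Lipschitz},\qquad \norm{x_i}\le1,\qquad\norm y\le L\sqrt N .
\]
Here $\norm\cdot$ is the Euclidean or operator norm, and $\norm\cdot_F$ is the Frobenius norm. For a matrix $A$, put $|A|=(A^\top A)^{1/2}$. We write $p\lesssim q$ if $p\le c^Hq$ for a constant $c$ depending only on $L$. In particular $H\lesssim1$.

The NNGP kernel is obtained by replacing each preactivation with a Gaussian of the limiting covariance. Take independent standard Gaussian matrices $G^{(s,t)}\in\R^{m\times N}$, set $Y^{(0)}=X^{(0)}$, and define
\begin{equation}\label{eq:ideal}
Y^{(t)}=\sumS Y^{(s)}+\frac1{\sqrt m}\sumT\phi\big(G^{(s,t)}\sqrt{K^{(s)}}\big),\qquad K^{(t)}=\E\,|Y^{(t)}|^2 .
\end{equation}
Remark~\ref{rem:kernel} checks that this is the kernel of~\cite{chen}. We assume throughout that $\lambda=\lambda_{\min}(K^{(H)})>0$.

\subsection{Main result: the convergence rate from the NNGP spectrum}

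\begin{theorem}[Linear convergence at quadratic width]\label{thm:main}
There is a constant $C=C(L)$ such that, if $m\ge2$,
\[
m\ge C^H\frac{N^2}{\lambda^2}\log^2m\qquad\text{and}\qquad\eta\le\frac1{C^HN},
\]
then with probability at least $1-1/m$,
\begin{equation}\label{eq:rate}
\norm{y-u(k)}^2\le\Big(1-\frac{\eta\lambda}2\Big)^k\norm{y-u(0)}^2\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 3.1 of~\cite{chen}]\label{cor:chen}
There is a constant $D=D(L)$ such that, for every $\delta\in(0,1)$, the bound~\eqref{eq:rate} holds with probability at least $1-\delta$ whenever
\[
\eta\le\frac{\lambda}{D^H(NP_H)^2},\qquad
m\ge D\max\Big\{\frac{(NP_H)^4}{\lambda^4},\ \frac{NP_HH}{\delta},\ \frac{D^H(NP_H)^2\log(HN/\delta)}{\lambda^2}\Big\}.
\]
\end{corollary}

\begin{remark}
In~\cite{chen} the learning rate is printed with a factor $2^{O(H)}$. We put this factor in the denominator, as in~\cite{du}. Appendix~\ref{app:eta} shows that the statement is false otherwise.
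\end{remark}

\begin{remark}
If no skip connection leaves node $0$, the inputs may have any dimension. The matrices $W^{(0,t)}$ are then used and updated only on the span of the inputs. That span embeds isometrically in $\R^m$, because the width condition forces $m\ge N$.
\end{remark}

\subsection{How close is the network to its NNGP?}

Put $\tau=4\sqrt{\log m}$. Let $\Omega$ be the event that $a(0)$ and all $W^{(s,t)}(0)$ have norm at most $3\sqrt m$. The first lemma answers Q1.

\begin{lemma}[Gram matrix at initialization]\label{lem:gram}
On $\Omega$, outside an event of probability at most $8HN^2m^{-8}$, the initial features satisfy
\[
\max_{i,j}\big|\langle X_i^{(H)},X_j^{(H)}\rangle-K^{(H)}_{ij}\big|\lesssim\frac\tau{\sqrt m}.
\]
\end{lemma}

The idea is that $WX$ can be written as $G|X|$ with $G$ standard Gaussian. Then~\eqref{eq:net} and~\eqref{eq:ideal} are the same recursion, except that one has $|X^{(s)}|$ where the other has $\sqrt{K^{(s)}}$.

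\begin{remark}\label{rem:kernel}
In~\cite{chen}, $K^{(H)}$ is the expected Gram matrix in the infinite-width limit. The two definitions agree. Unrolling the skip connections shows that $Y^{(t)}$ is a multiple of $X^{(0)}$ plus $m^{-1/2}$ times a matrix with i.i.d.\ rows. By induction, $K^{(t)}$ depends on $m$ and the inputs only through $K^{(0)}$ and the means $m^{-1/2}\mathbf 1^\top x_i$. These means vanish for centered inputs, and matter only if a skip connection leaves node $0$. With these data fixed and $m\to\infty$, Lemma~\ref{lem:gram} shows that the Gram matrix tends to $K^{(H)}$ in probability. Its entries are bounded by a fixed polynomial in $\max\norm{W^{(s,t)}}/\sqrt m$, so they are uniformly integrable and their expectations converge too.
\end{remark}

\subsection{How far can the Jacobian move?}

The second lemma answers Q2.

\begin{lemma}[Stability of the gradient]\label{lem:jac}
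On $\Omega$, outside an event of probability at most $4HNm^{-7}$, the following hold for all $i$ and all $\theta$ with $\norm{\theta-\theta(0)}\le\sqrt m$:
\[
|u_i(\theta(0))|\lesssim\tau,\qquad\norm{\nabla u_i(\theta(0))}\lesssim1,\qquad
\norm{\nabla u_i(\theta)-\nabla u_i(\theta(0))}\lesssim\frac{\tau}{\sqrt m}\norm{\theta-\theta(0)}.
\]
\end{lemma}

The last lemma is deterministic and applies to any $C^1$ map $\theta\mapsto u\in\R^N$. Write $J(\theta)$ for its Jacobian and $J_0=J(\theta(0))$.

\begin{lemma}[Descent, after~\cite{oymak}]\label{lem:gd}
Let $R=3\norm{y-u(0)}/\sqrt\lambda$. Suppose that for all $v\in\R^N$ and all $\theta$ with $\norm{\theta-\theta(0)}\le R$,
\[
\text{\rm(i) }\norm{J_0^\top v}\ge\tfrac78\sqrt\lambda\,\norm v,\qquad
\text{\rm(ii) }\norm{J(\theta)-J_0}\le\tfrac18\sqrt\lambda,\qquad
\text{\rm(iii) }\eta\norm{J(\theta)}^2\le\tfrac13 .
\]
Then~\eqref{eq:rate} holds.
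\end{lemma}

\section{Conclusion}

Linear convergence on an arbitrary DAG follows from two forward estimates and one descent inequality. The estimates use the graph only through the fact that each node sums over earlier nodes. All finer information about the connectivity is carried by $\lambda$. The Lipschitz bound on $\phi'$ is used once, in~\eqref{eq:l1}. Because of that step our proof, like the proofs in~\cite{chen,du}, does not cover training with ReLU, although Lemma~\ref{lem:gram} holds for every Lipschitz activation.

\appendix

\section{Proofs of Lemmas}

\subsection{Standard facts}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $\alpha,\kappa\ge0$ and $z_t\le\alpha+\kappa\sum_{s<t}z_s$ for $0\le t\le H$, then $z_t\le\alpha(1+\kappa)^t$, by induction. In every use below $\kappa$ depends only on $L$, so $z_t\lesssim\alpha$.

\item An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\ell^2$ and $\Pr(|f-\E f|>\ell\tau)\le2e^{-\tau^2/2}=2m^{-8}$ \cite[Theorems 3.20 and 5.6]{blm}. A standard Gaussian matrix of size $m\times m$ or $m\times1$ has norm above $3\sqrt m$ with probability at most $e^{-m/2}$ \cite[Theorem II.13]{ds}.

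\item If $0\preceq A\preceq B$, then $\sqrt A\preceq\sqrt B$ \cite[Chapter V]{bhatia}.

\item For matrices of equal size, $\norm{\,|A|-|B|\,}_F\le\sqrt2\,\norm{A-B}_F$ \cite{araki}. The usual proof is short. For symmetric $S,T$ with orthonormal eigenvectors $v_p,w_q$ and eigenvalues $\mu_p,\nu_q$,
\[
\norm{\,|S|-|T|\,}_F^2=\sum_{p,q}(|\mu_p|-|\nu_q|)^2\langle v_p,w_q\rangle^2\le\sum_{p,q}(\mu_p-\nu_q)^2\langle v_p,w_q\rangle^2=\norm{S-T}_F^2 .
\]
Apply this to $S=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, for which $|S|=\operatorname{diag}(|A^\top|,|A|)$, and to the matrix $T$ built likewise from $B$.
\end{enumerate}

Taking $L^2$ norms of the $i$-th column in~\eqref{eq:ideal}, the numbers $z_t=1+(K^{(t)}_{ii})^{1/2}$ satisfy $z_t\le2+L\sum_{s<t}z_s$. So (F1) gives
\begin{equation}\label{eq:size}
K^{(t)}_{ii}\lesssim1,\qquad\text{and in particular}\qquad\lambda\lesssim1 .
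\end{equation}

\subsection{The three lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Fix $i,j$, possibly equal, and run~\eqref{eq:net} and~\eqref{eq:ideal} on the two inputs $x_i,x_j$ only. Then $X^{(t)}$ and $Y^{(t)}$ are $m\times2$, and $K^{(t)}$ is the corresponding $2\times2$ block of the full kernel.

\emph{Coupling.} Take a polar decomposition $X^{(s)}=Q^{(s)}|X^{(s)}|$, where $Q^{(s)}\in\R^{m\times2}$ has orthonormal columns and is a measurable function of $X^{(s)}$. Put $G^{(s,t)}=W^{(s,t)}Q^{(s)}$. Reveal the weight matrices one at a time, in increasing order of $t$. Since $Q^{(s)}$ is known before $W^{(s,t)}$ is revealed, each $G^{(s,t)}$ is standard Gaussian conditionally on the past. The $G^{(s,t)}$ are therefore independent standard Gaussian matrices, and we use them in~\eqref{eq:ideal}. We have $W^{(s,t)}X^{(s)}=G^{(s,t)}|X^{(s)}|$, and $\norm{G^{(s,t)}}\le3\sqrt m$ on $\Omega$.

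Set $z_t=\norm{X^{(t)}-Y^{(t)}}_F$ and $\xi=\max_t\norm{\,|Y^{(t)}|-\sqrt{K^{(t)}}\,}_F$. By (F4),
\begin{equation}\label{eq:root}
\norm{\,|X^{(t)}|-\sqrt{K^{(t)}}\,}_F\le\sqrt2\,z_t+\xi .
\end{equation}
Subtracting~\eqref{eq:ideal} from~\eqref{eq:net} now gives $z_t\le3L\sum_{s<t}(\sqrt2\,z_s+\xi)$ on $\Omega$. Hence $z_t\lesssim\xi$ by (F1).

\emph{Concentration.} Node $0$ contributes nothing to $\xi$, so fix $t\ge1$ and write $Y=Y^{(t)}$, $K=K^{(t)}$. The kernels in~\eqref{eq:ideal} are deterministic. By~\eqref{eq:size}, (F1) and (F4), the matrix $|Y|$ is thus an $\ell$-Lipschitz function of the Gaussian matrices in the Frobenius norm, with $\ell\lesssim m^{-1/2}$. Let $M=\E|Y|\succeq0$. Applying (F2) to the four entries of $|Y|$ gives
\[
\E\norm{\,|Y|-M}_F^2\le4\ell^2,\qquad\Pr\big(\norm{\,|Y|-M}_F>2\ell\tau\big)\le8m^{-8}.
\]
Since $K=M^2+\E[(|Y|-M)^2]$, the first bound yields
\[
M^2\preceq K\preceq M^2+4\ell^2I\preceq(M+2\ell I)^2 .
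\]
By (F3), $\norm{\sqrt K-M}\le2\ell$. Thus $\xi\lesssim\tau/\sqrt m$ outside an event of probability at most $8Hm^{-8}$.

By~\eqref{eq:root}, $|X^{(H)}|$ is then at distance $\lesssim\tau/\sqrt m$ from $\sqrt{K^{(H)}}$. Both have norm $\lesssim1$, by~\eqref{eq:size} and $\tau\le4\sqrt m$, so their squares also differ by $\lesssim\tau/\sqrt m$. A union bound over $(i,j)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
Fix a sample and drop its index. Let $\rho=\norm{\theta-\theta(0)}\le\sqrt m$. A dot denotes the derivative along an arbitrary fixed unit direction $(\dot W,\dot a)$ in parameter space. A subscript $0$ denotes evaluation at $\theta(0)$. On a trainable edge $(s,t)$ we omit the edge label and write $Z=WX^{(s)}$. With $\odot$ the entrywise product,
\begin{equation}\label{eq:dot}
\dot X^{(t)}=\sumS\dot X^{(s)}+\frac1{\sqrt m}\sumT\phi'(Z)\odot\dot Z,\qquad\dot Z=\dot WX^{(s)}+W\dot X^{(s)} .
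\end{equation}

\emph{Sizes.} On $\Omega$, we have $\norm W\le4\sqrt m$ throughout the ball of radius $\sqrt m$. So~\eqref{eq:net} and~\eqref{eq:dot} give
\[
\norm{X^{(t)}}\le1+\sum_{s<t}\big(L+4L\norm{X^{(s)}}\big),\qquad
\norm{\dot X^{(t)}}\le\sum_{s<t}\Big(\frac{L\norm{X^{(s)}}}{\sqrt m}+4L\norm{\dot X^{(s)}}\Big).
\]
By (F1), $\norm{X^{(t)}}\lesssim1$ and $\norm{\dot X^{(t)}}\lesssim m^{-1/2}$. Hence $\norm{\dot Z}\lesssim1$ and $|\dot u_0|\lesssim1$, which proves the second claim. Integrating along the segment from $\theta(0)$ to $\theta$ gives $\norm{X^{(t)}-X^{(t)}_0}\lesssim\rho/\sqrt m$ and $\norm{Z-Z_0}\lesssim\rho$.

\emph{The forward identity.} Let $\Delta^{(t)}=\dot X^{(t)}-\dot X_0^{(t)}$, so $\Delta^{(0)}=0$. Subtracting~\eqref{eq:dot} at $\theta(0)$ from~\eqref{eq:dot} at $\theta$ gives
\begin{equation}\label{eq:lin}
\Delta^{(t)}=\sumS\Delta^{(s)}+\frac1{\sqrt m}\sumT\phi'(Z_0)\odot\big(W_0\Delta^{(s)}\big)+e^{(t)},
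\end{equation}
where
\[
e^{(t)}=\frac1{\sqrt m}\sumT\Big[\big(\phi'(Z)-\phi'(Z_0)\big)\odot\dot Z+\phi'(Z_0)\odot\big(\dot W(X^{(s)}-X_0^{(s)})+(W-W_0)\dot X^{(s)}\big)\Big].
\]
Use Cauchy--Schwarz on the first term and $\norm\cdot_1\le\sqrt m\,\norm\cdot$ on the second:
\begin{equation}\label{eq:l1}
\norm{e^{(t)}}_1\le L\sumT\Big[\frac{\norm{Z-Z_0}\,\norm{\dot Z}}{\sqrt m}+\norm{X^{(s)}-X_0^{(s)}}+\rho\norm{\dot X^{(s)}}\Big]\lesssim\frac\rho{\sqrt m}.
\end{equation}
The recursion~\eqref{eq:lin} is linear, so $\Delta^{(H)}=\sum_{t=1}^HB_te^{(t)}$ for matrices $B_t\in\R^{m\times m}$ that depend only on the sample and the initial hidden weights. On $\Omega$, (F1) with $\kappa=3L$ gives $\norm{B_t}\lesssim1$.

\emph{The output layer.} The vector $a_0$ is independent of the initial hidden weights. If $v$ is $X_0^{(H)}$ or a column of some $B_t$, then $|a_0^\top v|\le\tau\norm v$ except with probability $2m^{-8}$. Over all samples there are at most $2HNm$ such vectors, and none depends on $\theta$ or on the direction. Outside an event of probability at most $4HNm^{-7}$, we therefore have $|u_0|\lesssim\tau$ and $\norm{B_t^\top a_0}_\infty\lesssim\tau$. Finally,
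\[
\dot u-\dot u_0=\dot a^\top\big(X^{(H)}-X_0^{(H)}\big)+(a-a_0)^\top\dot X^{(H)}+\sum_{t=1}^H\big(B_t^\top a_0\big)^\top e^{(t)} .
\]
In absolute value, the first two terms are $\lesssim\rho/\sqrt m$, and the sum is $\lesssim\tau\rho/\sqrt m$ by~\eqref{eq:l1}. Taking the supremum over directions gives the third claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Let $r(k)=u(k)-y$. We show by induction that
\begin{equation}\label{eq:pot}
\norm{\theta(k)-\theta(0)}+3\norm{r(k)}/\sqrt\lambda\le R .
\end{equation}
This is an equality for $k=0$. Assume it for $k$, and write $r=r(k)$, $r_+=r(k+1)$, $J=J(\theta(k))$ and $g=J^\top r$. The next step is $-\eta g$. If $r=0$ the iteration is stationary, so assume $r\ne0$.

By (i) and (ii), $\norm g\ge\frac34\sqrt\lambda\,\norm r$, and hence $\norm J\ge\frac34\sqrt\lambda$. By (iii), $\eta\norm g\le\norm r/(3\norm J)\le\norm r/\sqrt\lambda$. So~\eqref{eq:pot} keeps the whole step inside the ball. Let $\bar J$ be the average of the Jacobian along the step. Then $r_+=r-\eta\bar Jg$ and $\eta\norm{\bar J}^2\le\frac13$. Also $\norm{\bar J-J}\,\norm r\le\frac14\sqrt\lambda\,\norm r\le\frac13\norm g$. Therefore
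\begin{equation}\label{eq:desc}
\norm{r_+}^2=\norm r^2-2\eta\norm g^2-2\eta\,r^\top(\bar J-J)g+\eta^2\norm{\bar Jg}^2\le\norm r^2-\eta\norm g^2 .
\end{equation}
It follows that
\[
\norm r-\norm{r_+}\ge\frac{\eta\norm g^2}{2\norm r}\ge\frac38\sqrt\lambda\,\eta\norm g\ge\frac{\sqrt\lambda}3\norm{\theta(k+1)-\theta(k)},
\]
which gives~\eqref{eq:pot} for $k+1$. So~\eqref{eq:desc} holds at every step, and it implies $\norm{r_+}^2\le(1-\frac9{16}\eta\lambda)\norm r^2\le(1-\frac12\eta\lambda)\norm r^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:chen}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$, the width condition and~\eqref{eq:size} give $m\ge\max\{H,N,30\}$. So $\Omega$ and the conclusions of Lemmas~\ref{lem:gram} and~\ref{lem:jac} all hold, except with probability at most $2m^2e^{-m/2}+12m^{-5}\le1/m$. Put
\[
\varepsilon=\frac{N\tau^2}{\lambda\sqrt m}\le16\,C^{-H/2}.
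\]
We take $C$ so large that each of the three quantities shown below to be $\lesssim\varepsilon$ is at most $\frac18$. It remains to check the hypotheses of Lemma~\ref{lem:gd}.
\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item At initialization, Lemma~\ref{lem:gram} gives $\lambda^{-1}\norm{\,|X^{(H)}|^2-K^{(H)}}\lesssim N\tau/(\lambda\sqrt m)\le\varepsilon$. The $a$-component of $J_0^\top v$ is $X^{(H)}v$, so $\norm{J_0^\top v}^2\ge\frac78\lambda\norm v^2$. This gives (i).

\item Lemma~\ref{lem:jac} gives $R\lesssim\tau\sqrt{N/\lambda}$. By~\eqref{eq:size}, $R/\sqrt m\lesssim\varepsilon$, so that lemma applies on the ball of radius $R$. On this ball, $\norm{J(\theta)-J_0}/\sqrt\lambda\lesssim\sqrt N\,\tau R/\sqrt{\lambda m}\lesssim\varepsilon$. This gives (ii).

\item On the same ball, $\norm{J(\theta)}\le\norm{J_0}+\sqrt\lambda/8\lesssim\sqrt N$. Since $\eta\le C^{-H}/N$, this gives (iii) for large $C$.\qedhere
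\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chen}]
By~\eqref{eq:size}, $\lambda\le c^H$ for some $c=c(L)\ge1$. So $\eta\le(c/D)^H/N\le C^{-H}/N$ for large $D$. Also $m\ge(D/c^2)^H$, by the second term of the maximum if $H=1$ and by the third if $H\ge2$. For large $D$ this gives $m\ge2$, $m^{1/4}\ge C^H$ and $m^{1/4}\ge\log^2m$. The first term gives $m^{1/2}\ge(N/\lambda)^2$. The product of the last three inequalities is the width condition of Theorem~\ref{thm:main}. The second term gives $1/m\le\delta$.
\end{proof}

\section{The Depth Factor in the Learning Rate}\label{app:eta}

This example is not used in the proofs. Take a chain of $H$ trainable edges, one unit input and $\sigma=\tanh$, normalized so that $\E\phi(z)^2=1$ for $z\sim\mathcal N(0,1)$. Then $N=P_H=\lambda=1$. Since $\phi$ is odd and not affine, the Gaussian Poincar\'e inequality is strict, and $\chi=\E\phi'(z)^2>1$.

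By the tangent kernel recursion~\cite{jacot,yang}, $\norm{J_0}^2\to1+\chi+\dots+\chi^H$ in probability as $m\to\infty$. For fixed $\eta$, Lemma~\ref{lem:jac} then gives $r(1)/r(0)\to1-\eta(1+\chi+\dots+\chi^H)$. If $\eta>2\chi^{-H}$, the first step increases the loss with probability tending to one. So the admissible learning rate must in general decay exponentially in $H$.

\end{document}
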